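# Second-order composed contingent epiderivatives and directionally convex set-valued vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine in which directions convexity is needed for the second-order multiplier rule of Wang, Lin, Zeng, Peng and Li. We consider set-valued vector equilibrium problems whose data are cone-convex on an open convex set, but only along a cone $\Lambda$ of directions with dense span. We also assume the Aubin property and the equality of the relevant contingent and adjacent cones; both are automatic for semialgebraic data in finite dimensions. We prove that the rule holds in a critical direction $u$ if every two-dimensional subspace meets the closure of $\Lambda+\mathbb Ru$ nontrivially. This condition is also necessary, for all $\Lambda$ and $u$, exactly when the decision space has an equivalent 2-uniformly convex norm. For a Hilbert decision space and fixed finite-dimensional ordered image spaces, we find the least error in the rule up to a constant factor. For convexity along singular $n\times n$ matrices, the rule is valid if and only if $n$ is odd or the rank of $u$ is not divisible by four.

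**MSC:** 90C46; 49J53; 26B25; 46B20

**Keywords:** set-valued vector equilibrium problems; second-order composed contingent epiderivatives; directional convexity; multiplier rules; uniform convexity

## 1 Introduction

Multiplier rules for vector equilibrium problems are usually proved under a convexity assumption. Gong [1] treated cone-convex problems with constraints, and Long *et al.* [2] treated nearly cone-subconvexlike ones. Assumptions of this kind allow the whole image of the problem to be separated from a negative cone.

Li *et al.* [3] introduced a second-order epiderivative by taking the contingent cone of a contingent cone. Zhu *et al.* [4] used this construction to derive Karush-Kuhn-Tucker conditions. Wang *et al.* [5] introduced the second-order composed contingent epiderivative, proved that it is subadditive for cone-convex maps, and deduced a multiplier rule for set-valued vector equilibrium problems [5, Proposition 3.4 and Theorem 4.5]. For convex data, however, the composed cone contains the first-order cone, so these multipliers are already first-order multipliers.

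For nonconvex problems in finite dimensions, Gfrerer [6] obtained multipliers on iterated tangent cones, where the directions and the number of iterations are produced by the proof. Gfrerer *et al.* [7] treated prescribed critical directions by means of directional limiting normals and directional regular tangent cones. We know of no result that determines how much convexity is needed for a multiplier on the composed cone itself, in a prescribed direction.

A natural way to measure convexity is to require it only along a cone $\Lambda$ of directions. This covers separate convexity, biconvexity and rank-one convexity. Positively homogeneous separately convex functions are convex on $\mathbb R^2$, but need not be convex in higher dimensions (see Dacorogna and Maréchal [8]). The constructions of Šverák [9] and Müller [10] give nonconvex positively homogeneous rank-one convex functions. Kirchheim and Kristensen [11] proved that a positively homogeneous function on a finite-dimensional space, convex along a spanning cone, has a supporting linear functional at each point of that cone.

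Building on [5, 8, 11], we introduce a number $\beta(\Lambda,u)$ which measures how far a plane can stay from $\Lambda+\mathbb Ru$. Under assumptions (A1)–(A3) below (directional convexity, the Aubin property and derivability), we prove the following results.

- The multiplier rule of [5] holds in a critical direction $u$ whenever $\beta(\Lambda,u)=0$. This can happen when no first-order multiplier exists.
- If the decision space has an equivalent 2-uniformly convex norm, there is a counterexample whenever $\beta(\Lambda,u)>0$. No other normed space has this property.
- In a Hilbert space, with one objective, one constraint and Lipschitz constant one, the least error that can be guaranteed in the rule lies between $2^{-14}\beta(\Lambda,u)$ and $2\beta(\Lambda,u)$.

Section 2 fixes the notation. Section 3 studies subadditivity of the composed epiderivative under directional convexity. Section 4 contains the multiplier rule, the lower bound, and complete answers for block convexity, convexity along singular matrices and rank-one convexity.

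## 2 Preliminaries and notations

Let $X$, $Y$ and $Z$ be nonzero real normed spaces with $\dim X\ge2$. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with nonempty interiors, and let $C^*$ and $D^*$ be their dual cones. Put $W=Y\times Z$, with the maximum norm, and $Q=C\times D$. Fix $e=(e_Y,e_Z)$ such that $e+\omega\in Q$ whenever $\|\omega\|\le1$. A *plane* is a two-dimensional linear subspace.

**Definition 2.1** (see [12]) The contingent and adjacent cones of a set $M$ at $p\in M$ are

$$T(M,p)=\Big\{q:\liminf_{t\downarrow0}\frac{d(p+tq,M)}t=0\Big\},\qquad T^\flat(M,p)=\Big\{q:\lim_{t\downarrow0}\frac{d(p+tq,M)}t=0\Big\}.$$

Both are closed cones. If $M$ is convex, they coincide and are convex.

Let $E$ be a convex subset of an open convex set $O\subset X$. Let $F:E\times O\to2^Y$ and $G:O\to2^Z$ have nonempty values, with $0_Y\in F(x,x)$ for $x\in E$. Put $K=\{x\in E:G(x)\cap(-D)\ne\emptyset\}$. A point $x_0\in K$ is a *weakly efficient solution* of the constrained set-valued vector equilibrium problem (CSVVEP) if

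$$F(x_0,K)\cap(-\operatorname{int}C)=\emptyset.$$

Given $x_0\in K$ and $z_0\in G(x_0)\cap(-D)$, we write

$$H(x)=F(x_0,x)\times G(x),\qquad S=\{(x,\omega):x\in E,\ \omega\in H(x)+Q\},$$

$$p_0=(x_0,0_Y,z_0),\qquad P=\operatorname{int}Q+\mathbb R(0_Y,z_0).$$

**Definition 2.2** (see [5]) Let $p_1=(u,v,w)\in T(S,p_0)$. The second-order composed contingent epiderivative $D''H_+(p_0,p_1)$ is the set-valued map from $X$ to $W$ whose graph is $T(T(S,p_0),p_1)$.

We call $p_1$ *critical* if $(v,w)\in-\operatorname{cl}P$. This includes all tangent directions with $v\in-C$ and $w\in-D$, and hence those used in [5, Theorem 4.5].

**Definition 2.3** A *cone of directions* in a normed space is a set $\Lambda$ with $\mathbb R\Lambda=\Lambda$ and dense linear span. A real function is *convex along $\Lambda$* if it is convex on every segment $[x_1,x_2]$ in its domain with $x_2-x_1\in\Lambda$. The map $H$ is *$Q$-convex along $\Lambda$* if

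$$\lambda H(x_1)+(1-\lambda)H(x_2)\subset H(\lambda x_1+(1-\lambda)x_2)+Q$$

for all $\lambda\in(0,1)$ and all $x_1,x_2\in O$ with $x_2-x_1\in\Lambda$. The case $x_1=x_2$ is included.

**Definition 2.4** For a cone of directions $\Lambda\subset X$ and $u\in X$, put

$$\beta(\Lambda,u)=\sup_V\ \min\{d(x,\Lambda+\mathbb Ru):x\in V,\ \|x\|=1\},$$

where $V$ runs through the planes of $X$.

Thus $0\le\beta(\Lambda,u)\le1$, and $\beta(\Lambda,u)=0$ if and only if every plane contains a nonzero vector of $\operatorname{cl}(\Lambda+\mathbb Ru)$. The latter condition is unchanged by an equivalent renorming.

**Remark 2.1** Let $\Lambda$ be closed and $u\notin\Lambda$. If $\xi_k+\theta_ku$ converges and $\xi_k\in\Lambda$, then $(\theta_k)$ is bounded, since otherwise a subsequence of $-\xi_k/\theta_k$ tends to $u$. Hence $\Lambda+\mathbb Ru$ is closed. In this case, $\beta(\Lambda,u)=0$ if and only if every three-dimensional subspace containing $u$ meets $\Lambda\setminus\{0\}$.

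**Definition 2.5** A norm is *2-uniformly convex* if, for some $\kappa\in(0,1]$,

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\kappa\|y\|^2\quad\text{for all }x,y.\tag{1}$$

A normed space is *2-convexifiable* if it has an equivalent norm of this kind.

**Proposition 2.1** (see [13]) *A norm is 2-uniformly convex if and only if there is $c>0$ such that $\|x\pm y\|\le1$ implies $\|x\|\le1-c\|y\|^2$.*

Hilbert spaces satisfy (1) with $\kappa=1$, so all finite-dimensional spaces are 2-convexifiable. The space $L^p[0,1]$ is 2-convexifiable exactly when $1<p\le2$ (see [14]).

## 3 Second-order composed contingent epiderivatives of directionally convex maps

Let $\Lambda$ be a cone of directions in $X$, and put $\rho(x,\omega)=d(\omega,H(x)+Q)$ on $O\times W$. We use the following assumptions.

- **(A1)** $H$ is $Q$-convex along $\Lambda$.
- **(A2)** On a neighborhood of $p_0$, the function $\rho$ is $L$-Lipschitz in $x$. This is the Aubin property of $H+Q$.
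- **(A3)** $T(S,p_0)=T^\flat(S,p_0)$ and $T(T(S,p_0),p_1)=T^\flat(T(S,p_0),p_1)$.

**Remark 3.1** The function $\rho$ is finite, nonnegative and 1-Lipschitz in $\omega$. Under (A1), it is convex along $\Lambda\times W$.

If $\dim X<\infty$, then (A1) implies (A2). Indeed, choose a basis in $\Lambda$ and a corresponding cube in $O$ centered at $x_0$. On this cube, $\rho(\cdot,\omega)$ is bounded by its values at the vertices, uniformly for bounded $\omega$. Convexity in each coordinate gives a uniform Lipschitz constant on a smaller cube.

If $S$ is a semialgebraic subset of a Euclidean space, then (A3) holds. In this case the quotients in Definition 2.1 are semialgebraic in $t$ and have limits, and $T(S,p_0)$ is again semialgebraic.

We begin with a lemma on scalar functions. The argument for (2) and (3) is due to Kirchheim and Kristensen [11]; we include it for completeness.

**Lemma 3.1** *Let $h$ be a Lipschitz, positively homogeneous function on a normed space, convex along a cone of directions $\Gamma$. If $\lambda a+\mu b\in\Gamma$ for some $(\lambda,\mu)\ne(0,0)$, then $h(a+b)\le h(a)+h(b)$.*

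*Proof* Let $\xi\in\Gamma$. The function $\theta\mapsto h(x+\theta\xi)-\theta h(\xi)$ is convex on $\mathbb R$. It is bounded for $\theta\ge0$, because $h$ is Lipschitz and homogeneous. Hence it is nonincreasing, and in particular

$$h(x+\xi)\le h(x)+h(\xi).\tag{2}$$

We claim that also

$$h(\xi)\le h(x)+h(\xi-x).\tag{3}$$

By continuity, we may assume that $x$ lies in the span of $\xi_1,\dots,\xi_k\in\Gamma$, where $\xi_1=\xi$. Put $\ell_0=h$ and

$$\ell_i(y)=\lim_{\theta\to+\infty}\big[\ell_{i-1}(y+\theta\xi_i)-\theta\ell_{i-1}(\xi_i)\big].$$

By induction and the monotonicity just proved, $\ell_i\le\ell_{i-1}$, and $\ell_i$ is Lipschitz, positively homogeneous and convex along $\Gamma$. Moreover,

$$\ell_i(y+\theta\xi_j)=\ell_i(y)+\theta\ell_{j-1}(\xi_j),\qquad j\le i,\quad\theta\in\mathbb R.$$

So $\ell_k$ is linear on the span of the $\xi_j$, with $\ell_k\le h$ and $\ell_k(\xi)=h(\xi)$. This proves (3).

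Case 1: $\lambda\mu<0$. Then $h$ is convex on the segment from $|\lambda|a$ to $|\mu|b$. The convexity inequality with weights proportional to $|\mu|$ and $|\lambda|$, together with homogeneity, gives the assertion.

Case 2: $\lambda\mu\ge0$. After interchanging $a$ and $b$ if necessary, we have $\xi:=\theta a+b\in\Gamma$ for some $\theta\in[0,1]$. By (2) and (3),

$$h(a+b)\le(1-\theta)h(a)+h(\xi)\le h(a)+h(b).\qquad\square$$

**Proposition 3.1** *Assume (A1) and (A2). Let $p_1=(u,v,w)\in S_1:=T^\flat(S,p_0)$, and put $S_2=T^\flat(S_1,p_1)$. If $(a,\omega),(b,\omega')\in S_2$, then*

$$(a+b,\ \omega+\omega'+re)\in S_2\quad\text{for every }r\ge2L\beta(\Lambda,u)(\|a\|+\|b\|).\tag{4}$$

*In particular, if (A3) holds and $\beta(\Lambda,u)=0$, then the graph of $D''H_+(p_0,p_1)$ is a convex cone.*

*Proof* Put $S_0=S$, $\rho_0=\rho$, $E_0=E$, $E_1=T(E,x_0)$ and $E_2=T(E_1,u)$. Define

$$\rho_{j+1}(q)=\limsup_{t\downarrow0}\frac{\rho_j(p_j+tq)}t,\qquad j=0,1.$$

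We show that, for $j=0,1,2$,

$$(x,\omega)\in S_j\ \Longrightarrow\ x\in E_j\text{ and }\rho_j(x,\omega)=0,\tag{5}$$

$$x\in E_j\text{ and }r>\rho_j(x,\omega)\ \Longrightarrow\ (x,\omega+re)\in S_j.\tag{6}$$

For $j=0$, these follow from the definition of $\rho$ and the choice of $e$.

Suppose that they hold for some $j\le1$ and that $\rho_j$ is Lipschitz near $p_j$. Then $\rho_j(p_j)=0$, so $\rho_{j+1}$ is finite, positively homogeneous and globally Lipschitz with the same constants. If $q=(x,\omega)\in S_{j+1}$, there are $q_t\to q$ with $p_j+tq_t\in S_j$ for all small $t>0$. Thus $x\in E_{j+1}$ and $\rho_j(p_j+tq)=o(t)$, which gives (5) for $j+1$.

Now let $x\in E_{j+1}$ and $r>\rho_{j+1}(x,\omega)$. Since $E_j$ is convex, there are $x_t\to x$ such that the $X$-component of $p_j+t(x_t,\omega)$ lies in $E_j$. For small $t$ we have $\rho_j(p_j+t(x_t,\omega))<tr$, and therefore $p_j+t(x_t,\omega+re)\in S_j$. This gives (6) for $j+1$. As $S_2$ is closed, (6) for $j=2$ also holds when $r=\rho_2(x,\omega)$.

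Upper limits preserve convexity inequalities, so $\rho_1$ and $\rho_2$ are convex along $\Lambda\times W$. For $\theta\in\mathbb R$ and small $t>0$,

$$\rho_1\big(p_1+t(q+\theta p_1)\big)=(1+t\theta)\,\rho_1\Big(p_1+\frac t{1+t\theta}q\Big).$$

Hence $\rho_2(q+\theta p_1)=\rho_2(q)$. It follows that $\rho_2$ is convex along the larger cone $\Gamma=(\Lambda+\mathbb Ru)\times W$.

Let $\beta'>\beta(\Lambda,u)$. If $a$ and $b$ are linearly dependent, let $A$ be the identity $I$. Otherwise, choose a unit vector $x'\in\operatorname{span}\{a,b\}$ and $\xi\in\Lambda+\mathbb Ru$ with $\|\xi-x'\|<\beta'$. Choose $x^*\in X^*$ with $\|x^*\|=x^*(x')=1$, and put $Ax=x+x^*(x)(\xi-x')$.

In both cases, $\|A-I\|\le\beta'$, and a nontrivial linear combination of $(Aa,\omega)$ and $(Ab,\omega')$ belongs to $\Gamma$. By Lemma 3.1 and (5),

$$\rho_2(a+b,\omega+\omega')\le L\beta'\|a+b\|+\rho_2(Aa,\omega)+\rho_2(Ab,\omega')\le2L\beta'(\|a\|+\|b\|).$$

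Let $\beta'\downarrow\beta(\Lambda,u)$. Since $a+b$ belongs to the convex cone $E_2$, (6) yields (4). $\square$

We next construct an obstruction to subadditivity. Building nonconvex functions around a subspace that avoids the convexity directions is a familiar idea for rank-one convexity (see [9, 10]). The construction below works for an arbitrary cone and needs no smoothness of the norm.

**Proposition 3.2** *Let the norm of $X$ satisfy (1), and let $\beta=\beta(\Lambda,u)>0$. Then there are unit vectors $a,b$, a functional $t\in X^*$ with $t(a)=t(u)=0$ and $t(b)=1$, and a Lipschitz, positively homogeneous function $h:X\to\mathbb R$ such that:*

(i) *$h$ is convex along $\Lambda$ and invariant under translations by $\mathbb Ru$;*

(ii) *$h\ge-|t|$, $h(a)=0$ and $h(a\pm b/16)=-\kappa/1024$.*

*If $X$ is a Hilbert space, we can take $\kappa=1$, $\|t\|=1$ and $h$ with Lipschitz constant $4/\beta$. If $X$ is Euclidean, $h$ is also semialgebraic.*

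*Proof* Put $\gamma=\beta/2$. Choose a plane $V$ such that

$$d(x,\Lambda+\mathbb Ru)\ge\gamma\|x\|,\qquad x\in V.\tag{7}$$

Then $X=V\oplus\mathbb Ru\oplus N$ for a closed subspace $N$. Choose an Auerbach basis $a,b$ of $V$, that is, unit vectors with $\max\{|s|,|t|\}\le\|sa+tb\|$. In a Hilbert space, first replace $V$ by its orthogonal projection onto $u^\perp$, which preserves (7). Then take the decomposition orthogonal and $a,b$ orthonormal.

Write $x=sa+tb+\theta u+\gamma\nu$ with $\nu\in N$, and regard $s,t,\nu$ as continuous linear maps of $x$. For $\xi\in\Lambda$, the vector $s(\xi)a+t(\xi)b$ is within distance $\gamma\|\nu(\xi)\|$ of $\Lambda+\mathbb Ru$. So (7) gives

$$\max\{|s(\xi)|,|t(\xi)|\}\le\|\nu(\xi)\|,\qquad\xi\in\Lambda.\tag{8}$$

Put $k=|t|+\|\nu\|$ and $\Omega=\{k<s/4\}$. Define

$$h_1=\frac{\|\nu\|^2-\kappa t^2/4}{s},\qquad h_2=k-\frac s8,\qquad h=\begin{cases}\max\{h_1,h_2\}&\text{on }\Omega,\\ h_2&\text{elsewhere.}\end{cases}\tag{9}$$

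The function $h$ is positively homogeneous and invariant under $\mathbb Ru$.

We first show that $h_1$ is convex along $\Lambda$ on the convex set $\Omega$. Let $x_1,x_2\in\Omega$ and $\xi=x_2-x_1\in\Lambda$. Put $\pi=(t,\nu)/s$. Then

$$s(x_2)\big(\pi(x_2)-\pi(x_1)\big)=(t(\xi),\nu(\xi))-s(\xi)\pi(x_1)=:(\tau,\zeta).$$

By (8), $|\tau|\le\frac54\|\nu(\xi)\|$ and $\|\zeta\|\ge\frac34\|\nu(\xi)\|$, so $|\tau|\le2\|\zeta\|$. By (1), the continuous function $\chi(t,\nu)=\|\nu\|^2-\kappa t^2/4$ has nonnegative second differences in the direction $(\tau,\zeta)$. It is therefore convex on $[\pi(x_1),\pi(x_2)]$.

For $x=\lambda x_1+(1-\lambda)x_2$, the point $\pi(x)$ is the convex combination of $\pi(x_1)$ and $\pi(x_2)$ with weights $\lambda s(x_1)/s(x)$ and $(1-\lambda)s(x_2)/s(x)$. Since $h_1=s\cdot(\chi\circ\pi)$, we obtain $h_1(x)\le\lambda h_1(x_1)+(1-\lambda)h_1(x_2)$.

If $s/6<k<s/4$, then $h_1\le k^2/s<h_2$. Thus $h=h_2$ on the open set $\{k>s/6\}$. This set and $\Omega$ cover $X\setminus\mathbb Ru$. Consequently, $h$ is locally convex, hence convex, on every line with direction in $\Lambda$ that misses $\mathbb Ru$. If such a line meets $\mathbb Ru$, then (8) gives $k\ge|s|$ on the whole line. There $h=h_2$, which is convex. This proves (i).

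Outside $\Omega$ we have $h=h_2\ge k/2\ge0$. On $\Omega$ we have $h\ge h_1\ge-|t|$. Substitution in (9) gives the values in (ii).

Finally, both $h_2$ and $h_1|_\Omega$ are 1-Lipschitz for the seminorm $|s|+|t|+\|\nu\|$. The same is true of $h$, by the open cover above and continuity at $\mathbb Ru$. In the Hilbert case, this seminorm is at most $\sqrt3\|x\|/\gamma\le4\|x\|/\beta$. Semialgebraicity in the Euclidean case is clear from (9). $\square$

The use of (1) in this construction is unavoidable. In the next proof, the passage from a uniformly convex function to a norm is a standard device (see [15]).

**Proposition 3.3** *Suppose that $X$ is not 2-convexifiable. Let $N$ be a closed subspace of finite codimension, let $\eta>0$, and put*

$$\Lambda_\eta=\{x\in X:d(x,N)\le\eta\|x\|\}.$$

*Then $\Lambda_\eta$ is a closed cone of directions. Every continuous function on an open convex subset of $X$ that is convex along $\Lambda_\eta$ is convex.*

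*Proof* Put $c=\eta/(1+\eta)$. For $z\in N$ and any unit vector $b\in X$, we have

$$z\pm c\|z\|b\in\Lambda_\eta.\tag{10}$$

Since $X$ is infinite-dimensional, $N\ne\{0\}$, and so the closed symmetric cone $\Lambda_\eta$ spans $X$.

Suppose that $f$ is continuous and convex along $\Lambda_\eta$, but is not convex. Then there are a point $a$, a unit vector $b$ and $\theta>0$ such that

$$\Delta(x):=f(x+\theta b)+f(x-\theta b)-2f(x)$$

is negative at $a$. By continuity and compactness, there are $\gamma,R>0$ such that $f$ is defined and bounded on the $2R$-neighborhood of $[a-\theta b,a+\theta b]$, and $\Delta(x)\le-\gamma$ for $\|x-a\|<2R$. For these $x$, put

$$\tilde f(x)=\int_{-\theta}^{\theta}(\theta-|r|)f(x+rb)\,dr.$$

This function is bounded and convex along $\Lambda_\eta$. Its second derivative in the direction $b$ equals $\Delta$.

Let $y,z\in N$ satisfy $\|y\pm z\|<R$, and put $x=a+y$ and $r=c\|z\|$. Using first (10) and then $\Delta\le-\gamma$, we get

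$$4\tilde f(x)\le\sum_{i,j\in\{-1,1\}}\tilde f(x+iz+jrb)\le2\tilde f(x+z)+2\tilde f(x-z)-2\gamma r^2.$$

Define $\varphi(y)=\frac12[\tilde f(a+y)+\tilde f(a-y)]-\tilde f(a)$ on the open $R$-ball of $N$. It is even, bounded and convex, and $\varphi(0)=0$. With $c_1=\gamma c^2/2$, the last inequality gives

$$\varphi(y+z)+\varphi(y-z)-2\varphi(y)\ge2c_1\|z\|^2.\tag{11}$$

In particular, $\varphi(z)\ge c_1\|z\|^2$.

Put $\alpha=c_1R^2/4$. The set $B=\{\varphi\le\alpha\}$ lies in the closed ball of radius $R/2$, where the bounded convex function $\varphi$ is Lipschitz. So $B$ is the unit ball of an equivalent norm $|\cdot|$ on $N$, and $\varphi=\alpha$ on its unit sphere. Let $M$ be a Lipschitz constant of $\varphi$ on $B$ for this norm. If $|y\pm z|\le1$, then (11) yields

$$\alpha-M(1-|y|)\le\varphi(y)\le\alpha-c_1\|z\|^2.$$

By Proposition 2.1, $|\cdot|$ satisfies (1). So does its $\ell^2$-sum with a Euclidean norm on a complement of $N$. Hence $X$ is 2-convexifiable, a contradiction. $\square$

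## 4 Second-order optimality conditions of weakly efficient solutions

We first record a variant of the primal conditions in [5, Theorems 4.3 and 4.4].

**Lemma 4.1** *If $x_0$ is a weakly efficient solution of (CSVVEP) and $p_1$ is critical, then $T(T(S,p_0),p_1)$ does not meet $X\times(-P)$.*

*Proof* Suppose first that $(x,y,z)\in T(S,p_0)$, with $y\in-\operatorname{int}C$ and $z+\lambda z_0\in-\operatorname{int}D$ for some $\lambda\in\mathbb R$. Choose $t_n\downarrow0$ and $(x_n,y_n,z_n)\to(x,y,z)$ with $p_0+t_n(x_n,y_n,z_n)\in S$. For large $n$,

$$t_ny_n\in-\operatorname{int}C,\qquad z_0+t_nz_n=(1-t_n\lambda)z_0+t_n(z_n+\lambda z_0)\in-D.$$

Then $x_0+t_nx_n\in K$, and $F(x_0,x_0+t_nx_n)$ meets $-\operatorname{int}C$. This is impossible, so $T(S,p_0)$ misses $X\times(-P)$.

If the composed cone met this open set, there would be $t>0$ and $q\in X\times(-P)$ with $p_1+tq\in T(S,p_0)$. Since $\operatorname{cl}P+P\subset P$, this contradicts the first part. $\square$

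**Theorem 4.1** *Let $x_0$ be a weakly efficient solution of (CSVVEP), and assume (A1) and (A2). Let $p_1=(u,v,w)\in T^\flat(S,p_0)$ be critical, and put $\beta=\beta(\Lambda,u)$. Suppose that one of the following holds:*

(i) *$\beta=0$ and $\varepsilon=0$;*

(ii) *$m=\dim W<\infty$ and $\varepsilon=2L\beta\lceil\log_2m\rceil$.*

*Then there are $\phi\in C^*$ and $\psi\in D^*$ with*

$$\phi(e_Y)+\psi(e_Z)=1,\qquad\psi(z_0)=0,\tag{12}$$

*such that $\phi(y)+\psi(z)\ge-\varepsilon\|x\|$ for all $(x,y,z)\in T^\flat(T^\flat(S,p_0),p_1)$. If (A3) also holds, then*

$$\phi(y)+\psi(z)\ge-\varepsilon\|x\|\quad\text{for all }x\in X,\ (y,z)\in D''H_+(p_0,p_1)(x).\tag{13}$$

*Proof* Let $S_2$ be as in Proposition 3.1. By (4) and induction on $k$, any $2^k$ points $(x_i,\omega_i)\in S_2$ satisfy

$$\Big(\sum_ix_i,\ \sum_i\big(\omega_i+2L\beta k\|x_i\|e\big)\Big)\in S_2.\tag{14}$$

Consider the cone $A=\{\omega+\varepsilon\|x\|e:(x,\omega)\in S_2\}$. Each point of $\operatorname{conv}A$ is a finite sum of points of $A$. In case (ii), at most $m$ summands are needed, by Carathéodory's theorem for cones. After adding zero summands, (14) shows in both cases that $\operatorname{conv}A$ lies in the projection of $S_2$ onto $W$.

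By Lemma 4.1, $\operatorname{conv}A$ misses the open convex set $-P$. Both sets are invariant under positive scaling. Separation therefore gives a nonzero $(\phi,\psi)\in W^*$ that is nonnegative on $A$ and on $P$. Nonnegativity on $P$ implies $\phi\in C^*$, $\psi\in D^*$ and $\psi(z_0)=0$. Since $e\in\operatorname{int}Q$, we can normalize as in (12). Nonnegativity on $A$ is then the asserted inequality. Under (A3), $S_2$ is the graph of $D''H_+(p_0,p_1)$, which gives (13). $\square$

For $\varepsilon=0$, (12) and (13) are the conclusion of [5, Theorem 4.5]. We now prove the lower bound.

**Theorem 4.2** *Let $X$ be 2-convexifiable and $\beta(\Lambda,u)>0$. Then there is a problem (CSVVEP) with $E=X$, with $F(0,\cdot)$ single-valued and Lipschitz, and with $G$ continuous and linear, such that:*

(i) *$x_0=0$ is weakly efficient, $p_1=(u,0_Y,0_Z)$ is critical, and (A1)–(A3) hold;*

(ii) *no $(\phi,\psi)\in C^*\times D^*$ satisfies (12) and (13) with $\varepsilon=0$.*

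*If $X$ is a Hilbert space, the problem can be chosen with $L=\|e\|$ so that (12) and (13) force $\varepsilon\ge2^{-14}\beta(\Lambda,u)$.*

*Proof* After renorming if necessary, assume (1). Take $\beta,h,t,a,b$ from Proposition 3.2, and put

$$f=\frac\beta6(h-t),\qquad g=\frac\beta6t,$$

$$F(x,x')=\{(f(x')-f(x))e_Y\},\qquad G(x)=\{g(x)e_Z\}.$$

The feasible set is $\{t\le0\}$, and $f\ge0$ there. So $0$ is weakly efficient, with $z_0=0_Z$. Assumptions (A1) and (A2) follow from Proposition 3.2. In the Hilbert case, $f$ and $g$ are 1-Lipschitz, so we can take $L=\|e\|$.

The set $S$ is a closed cone invariant under translations by $\mathbb Rp_1$. Hence all the tangent cones in (A3) equal $S$, and (i) follows.

Suppose that $(\phi,\psi)\in C^*\times D^*$ satisfies (12). Put $\lambda=\phi(e_Y)\in[0,1]$ and $x_\pm=a\pm b/16$. Since $2\lambda+|1-2\lambda|\ge1$,

$$\min_\pm\big[\lambda f(x_\pm)+(1-\lambda)g(x_\pm)\big]=-\frac\beta6\Big(\frac{\lambda\kappa}{1024}+\frac{|1-2\lambda|}{16}\Big)\le-\frac{\beta\kappa}{12288}.$$

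As $\|x_\pm\|\le17/16$, (13) requires $\varepsilon\ge2^{-14}\beta\kappa$. This proves (ii) and, with $\kappa=1$, the last assertion. $\square$

**Remark 4.1** Let $X$ be a Hilbert space, $Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $e=(1,1)$ and $L=1$. By Theorems 4.1 and 4.2, the least error that can be guaranteed in (13) under (A1)–(A3) lies between $2^{-14}\beta(\Lambda,u)$ and $2\beta(\Lambda,u)$. The constants do not depend on $\Lambda$, $u$ or $\dim X$.

Fix $Y,Z,C,D$. We say that *the multiplier rule is valid for $(\Lambda,u)$* if multipliers $(\phi,\psi)\in C^*\times D^*$ satisfying (12) and (13) with $\varepsilon=0$ exist whenever $x_0$ is a weakly efficient solution, $p_1=(u,v,w)$ is critical, and (A1)–(A3) hold.

**Theorem 4.3**

(i) *If $X$ is 2-convexifiable, then the multiplier rule is valid for $(\Lambda,u)$ if and only if every plane contains a nonzero vector of $\operatorname{cl}(\Lambda+\mathbb Ru)$.*

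(ii) *If $X$ is not 2-convexifiable, then for every $u\in X$ there is a closed cone of directions $\Lambda$ such that $\beta(\Lambda,u)>0$ and the multiplier rule is valid for $(\Lambda,u)$.*

*Proof* Part (i) follows from Theorems 4.1 and 4.2.

For (ii), choose a three-dimensional subspace $M$ containing $u$ and a closed complement $N$. For small $\eta$, the cone $\Lambda=\Lambda_\eta$ of Proposition 3.3 meets $M$ only at zero. Thus $\beta(\Lambda,u)>0$, by Remark 2.1 if $u\ne0$ and directly if $u=0$.

Consider a problem satisfying (A1)–(A3), and let $\rho_2$ be the function from the proof of Proposition 3.1. For every continuous affine map $A:X\to W$, the function $x\mapsto\rho_2(x,Ax)$ is continuous and convex along $\Lambda$. By Proposition 3.3, it is convex. Any two points of $X\times W$ with different first components lie on the graph of such a map, and $\rho_2$ is also convex in its second variable. So $\rho_2$ is convex.

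By (5) and (6), $S_2=\{(x,\omega):x\in E_2,\ \rho_2(x,\omega)\le0\}$ is a convex cone. Its projection onto $W$ can be separated from $-P$ as in Theorem 4.1. $\square$

We now evaluate the criterion for three standard kinds of directional convexity. The topological argument in (ii) is of the classical type used for linear spaces of invertible matrices (see [16, 17]).

**Theorem 4.4**

(i) *Let $X=X_1\oplus\dots\oplus X_k$ be finite-dimensional and $\Lambda=\bigcup_iX_i$. The multiplier rule is valid for $(\Lambda,u)$ if and only if some $X_i+\mathbb Ru$ has codimension at most one.*

(ii) *Let $X=\mathbb R^{n\times n}$, $n\ge2$, and let $\Lambda$ consist of the singular matrices. The rule is valid for $(\Lambda,u)$ if and only if $n$ is odd or $\operatorname{rank}u$ is not divisible by $4$.*

(iii) *Let $X=\mathbb R^{k\times n}$, $2\le k\le n$, and let $\Lambda$ consist of the matrices of rank at most one. The rule is valid for $(\Lambda,u)$ if and only if either $(k,n)=(2,2)$ and $u\ne0$, or $(k,n)=(2,3)$ and $\operatorname{rank}u=2$.*

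*Proof* We apply Theorem 4.3(i).

(i) The set $\Lambda+\mathbb Ru$ is the union of the subspaces $X_i+\mathbb Ru$. A hyperplane meets every plane nontrivially. A generic plane meets each of finitely many subspaces of codimension at least two only at zero.

(ii) If $n$ is odd, the determinant is an odd function, so it vanishes somewhere on the unit circle of every plane.

Let $n$ be even and $r=\operatorname{rank}u$. Multiplication on either side by invertible matrices preserves $\Lambda$, so we may assume that $u=\operatorname{diag}(I_r,0)$. Write $x_{ij}$ for the corresponding blocks of $x$, omitting blocks of size zero.

Suppose that $4$ divides $r$. Quaternion multiplication gives anticommuting real $r\times r$ matrices $J_1,J_2$ with $J_1^2=J_2^2=-I$. Since $n-r$ is even, there is a real matrix $J$ of order $n-r$ with $J^2=-I$. Consider the plane

$$V=\{\operatorname{diag}(sJ_1+tJ_2,\ sI+tJ):s,t\in\mathbb R\}.$$

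For $x\in V\setminus\{0\}$, the block $x_{22}$ is invertible and $x_{11}-x_{12}x_{22}^{-1}x_{21}$ has no real eigenvalue. These two conditions define an open subset of $X$, on which $\det(x+\theta u)\ne0$ for every real $\theta$. Hence $V\cap\operatorname{cl}(\Lambda+\mathbb Ru)=\{0\}$.

Conversely, suppose that $r\ge1$ and that a plane $V$ meets $\operatorname{cl}(\Lambda+\mathbb Ru)$ only at zero. Each $x\in V\setminus\{0\}$ is invertible. Put $B(x)=(x^{-1})_{11}$. The identity

$$\det(x+\theta u)=\det x\,\det\big(I_r+\theta B(x)\big)$$

shows that $B(x)$ has no nonzero real eigenvalue. If $B(x)$ were singular, then for small $\delta>0$ the matrix $x_\delta=(x^{-1}+\delta u)^{-1}$ would have $\delta$ as an eigenvalue of $B(x_\delta)$. We would get $x_\delta\in\Lambda+\mathbb Ru$ and $x_\delta\to x$, which is impossible. So $B(x)$ has no real eigenvalue.

Write the points of the Euclidean unit sphere of $V\times\mathbb R$ as $(\lambda x,\theta)$, with $\|x\|=1$ and $\lambda\ge0$. The map

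$$(\lambda x,\theta)\mapsto\lambda B(x)+\theta I_r$$

is a continuous odd map from this two-dimensional sphere into $GL_r(\mathbb R)$. It identifies the trivial bundle of rank $r$ over $\mathbb RP^2$ with the sum of $r$ tautological line bundles. The total Stiefel-Whitney class of that sum is $(1+\alpha)^r$ in $\mathbb Z_2[\alpha]/(\alpha^3)$ (see [17, Section 4]). It must equal $1$, so both $r$ and $\binom r2$ are even. Hence $4$ divides $r$.

(iii) The case $(k,n)=(2,2)$ is part of (ii).

Let $(k,n)=(2,3)$ and $\operatorname{rank}u=2$, and let $M\subset X$ be a three-dimensional subspace. For $y\in\mathbb R^2$, the determinant of the linear map $M\to\mathbb R^3$, $x\mapsto y^Tx$, is a cubic form in $y$. It vanishes at some $y\ne0$, so $M$ contains a matrix of rank one. Remark 2.1 gives $\beta(\Lambda,u)=0$.

Let $(k,n)=(3,3)$ and let $u$ be invertible. We may assume that $u=I$. The sum of $\mathbb RI$ and a plane of skew-symmetric matrices contains no matrix of rank one. Remark 2.1 gives $\beta(\Lambda,u)>0$.

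In every remaining case, there is a $2\times k$ matrix $A$ of rank two with $\dim\ker(Au)\ge2$. For $n\ge4$, any $A$ of rank two works. For $n=3$, we have $\operatorname{rank}u<k$ and can take one row of $A$ in the left kernel of $u$. Choose an $n\times2$ matrix $B$ of rank two with $AuB=0$. The linear surjection $x\mapsto AxB$ sends $\operatorname{cl}(\Lambda+\mathbb Ru)$ into the singular $2\times2$ matrices. A plane mapped isomorphically onto $\left\{\left(\begin{smallmatrix}s&-t\\t&s\end{smallmatrix}\right):s,t\in\mathbb R\right\}$ therefore meets this closure only at zero. $\square$

For example, for separately convex data on $\mathbb R^3$, the rule is valid for every $u\ne0$ but not for $u=0$. On $\mathbb R^n$ with $n\ge4$, it is valid for no $u$.

The following example shows that Theorem 4.1 can give multipliers when the first-order cone has none.

**Example 4.1** Let $X=\mathbb R^{2\times2}$ with the Euclidean norm, let $\Lambda$ be the rank-one cone, and let $Y,Z,C,D,e$ be as in Remark 4.1. Since $\beta(\Lambda,0)>0$, the construction of Theorem 4.2 with $u=0$ gives a semialgebraic rank-one convex objective $f$ and a linear constraint $g$. There is no multiplier on $T(S,p_0)=S$. In particular, no generalized convexity assumption that separates $H(E)$ from $-\operatorname{int}Q$ holds for this problem.

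The direction $p_1=(a,0,0)$ is critical, and $\beta(\Lambda,a)=0$. Near $a$ we have $h=h_1$, whose derivative at $a$ vanishes. Hence

$$D''H_+(p_0,p_1)(x)=(-g(x),g(x))+\mathbb R^2_+,$$

and $\phi=\psi=1/2$ are the multipliers given by Theorem 4.1.

The next example shows that (A3) cannot be omitted from the contingent form of the rule.

**Example 4.2** Let $X,Y,Z,C,D,e$ be as in Remark 4.1, and let $u\notin\operatorname{cl}\Lambda$. The value $\beta(\Lambda,u)=0$ is allowed. Write $x=su+d(u,\Lambda)\nu$ with $\nu\perp u$. Then $|s(\xi)|\le\|\nu(\xi)\|$ for $\xi\in\Lambda$.

Put $b_2(\theta)=\sin^3\theta$ and $b_1=-\max\{b_2,0\}$. Both functions are periodic and of class $C^2$. Define $f_i$ by (9), with $t=0$ and with $h_1$ replaced by

$$\frac{\|\nu\|^2}s+\delta s\,b_i(\log s).$$

On $\Omega$, the second derivative of this expression along $\xi\in\Lambda$ is

$$\frac2s\Big\|\nu(\xi)-s(\xi)\frac\nu s\Big\|^2+\frac{\delta s(\xi)^2}s\,(b_i'+b_i'')(\log s).$$

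Choose $0<\delta<1/72$ so small that this is nonnegative. We still have $f_i=h_2$ on $\{k>s/6\}$. As in Proposition 3.2, with the origin in place of $\mathbb Ru$, each $f_i$ is Lipschitz and convex along $\Lambda$.

Let $F(x,x')=\{f_1(x')-f_1(x)\}$, $G=\{f_2\}$ and $E=X$. If $x\ne0$ is feasible, then $x\in\Omega$ and $b_2(\log s)\le0$. Thus $b_1(\log s)=0$ and $f_1(x)\ge0$. So $0$ is weakly efficient.

By periodicity, $T(S,0)$ contains $(u,\delta b_1(\theta),\delta b_2(\theta))$ for every $\theta$. Hence $(u,0,0)$ is critical, and the composed cone in this direction contains $(0,0,-1)$ and $(0,-1,1)$. For $\phi,\psi\ge0$, inequality (13) forces $\phi=\psi=0$, contrary to (12).

**Remark 4.2** The sufficient condition of [5, Theorem 4.2] admits no comparable extension. Let $X$ satisfy (1) and let $a\notin\operatorname{cl}\Lambda$. Write $x=sa+d(a,\Lambda)\nu$, with $\nu$ in a closed complement of $\mathbb Ra$. Then $|s|\le\|\nu\|$ on $\Lambda$, so $f=\|\nu\|^2-\kappa s^2$ is convex along $\Lambda$. Its composed epiderivative at the origin, in any direction $(u,0)$, is constantly $\mathbb R_+$. Nevertheless, $f(sa)<0$ for all $s\ne0$.

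## 5 Conclusions

Under the Aubin property and the derivability assumption (A3), the second-order composed multiplier rule needs convexity only along a cone $\Lambda$ with dense span such that $\operatorname{cl}(\Lambda+\mathbb Ru)$ meets every plane nontrivially. This criterion is exact for all $\Lambda$ and $u$ precisely in the 2-convexifiable spaces. For a Hilbert decision space and fixed finite-dimensional ordered image spaces, the least error in the rule has the order of $\beta(\Lambda,u)$. We have not determined whether the factor $\lceil\log_2m\rceil$ in Theorem 4.1 is needed when the dimension $m$ of the image space grows.
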